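\documentclass{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{listings}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\floatname{algorithm}{Listing}

\title{The Migration Cost of Task-based Priority Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Work-stealing executes a binary task tree of height $h$ on $P$
processors while migrating only $O(Ph)$ tasks in expectation. Relaxed
priority schedulers aim to keep this locality when tasks have
priorities. We show that in the worst case they cannot, and determine
what is possible instead. Our setting is a heap-ordered binary tree of
unit-time tasks, each executed only once, of which the $n$ best are
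required, for an $n$ unknown to the scheduler. For fixed $P$ and trees
of polylogarithmic height there is a sharp threshold. An expected
$O(n/(\log n\log\log n))$ migrations suffice for asymptotic speedup
$P$. A scheduler that guarantees $O(n/(\log n\,(\log\log
n)^{1+\delta}))$ expected migrations for some $\delta>0$ has no
worst-case speedup at all, even if it is randomized, centralized and
free to ignore priorities. The same dichotomy holds at every level of
iterated logarithms.

In the same setting we determine the price of ordering guarantees. At
speedup $P$, structural $\rho$-relaxation with $\rho\ge 2P$ requires
the migration of a $\Theta(1/\log(\rho/P))$ fraction of the tasks in
the worst case. Temporal relaxation requires a constant fraction,
however large its parameter is.
\end{abstract}

\section{Introduction}

A task scheduler causes little communication when most tasks run on
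the processor that created them. Work-stealing provably has this
property. For a binary tree of $n$ unit-time tasks and height $h$, it
needs $n/P+O(h)$ expected steps on $P$ processors and $O(Ph)$ expected
steals~\cite{BL99}. Wu and Kung~\cite{WK91} obtained a communication
bound of the same order for divide-and-conquer, counting the tasks that
are created by one processor and executed by another. For a given
height, neither communication bound grows with the amount of work.

Best-first computations need their tasks to be executed roughly in
order of priority. Wimmer et al.~\cite{Wimmer13} asked how priority
guarantees trade off against scalability. They gave data structures
with a \emph{temporal} relaxation of the priority order, observed that
one of them scales like work-stealing when the relaxation is large, and
expected a weaker, \emph{structural} relaxation to scale better
still. The $k$-LSM~\cite{klsm} is designed for structural relaxation,
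and MultiQueues seek locality through stickiness or
stealing~\cite{WS25,PKNA22}. The theory of such schedulers bounds the
rank of executed tasks, or the useless work that
results~\cite{Wimmer13,AKN19}. Their locality has been evaluated by
experiment.

The same gap exists in the literature on branch-and-bound. Karp and
Zhang~\cite{KZ93} and Sanders~\cite{Sanders98} achieve linear speedup
by sending every new task to a random processor, which costs
$\Theta(n)$ migrations. Schemes with less communication have been
studied experimentally~\cite{Eckstein97,JF17}. H\"ubschle-Schneider et
al.~\cite{HSM15} give a parallel priority queue with local insertion,
suggest randomizing only those migrations that become necessary, and
leave the analysis of such an algorithm open. We know of no earlier
lower bound that separates prioritized from unprioritized task trees in
the number of migrations.

In this work we prove such a separation, and show that it is almost as
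large as it could be. We consider heap-ordered binary trees of
unit-time tasks. Each task is executed once, the $n$ best tasks are
required, and the scheduler does not know $n$. Migrations are counted
in expectation, and control information is free. Our results are the
following.

\begin{itemize}
\item A scheduler that guarantees $m(n)$ migrations on trees of
  logarithmic height has no worst-case speedup if $\sum_d m(2^d)/2^d$
  converges (Theorem~\ref{thm:lower}). This rules out
  $\mathrm{poly}(P,h)$, $n^{0.99}$ and even $n/\log^{1.01}n$
  migrations. No ordering guarantee is assumed.
\item The convergence condition is sharp on the scale of iterated
  logarithms. For fixed $P$ and trees of polylogarithmic height, each
  of the budgets $n/\log n$, $n/(\log n\log\log n)$, \dots{} allows
  speedup $P$ (Theorem~\ref{thm:probing} and
  Corollary~\ref{cor:threshold}). For arbitrary $P$ and height, a
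  simpler scheduler has asymptotically optimal speedup whenever
  $Ph^2=o(n)$, with $O(n/\log(2+n/P)+Ph^2)$ migrations
  (Theorem~\ref{thm:batch}).
\item At speedup $P\ge2$ on trees of polylogarithmic height, the best
  structurally $\rho$-relaxed scheduler migrates a
  $\Theta(1/\log(\rho/P))$ fraction of the tasks in the worst case,
  for $\rho\ge2P$. A temporally relaxed scheduler migrates a constant
  fraction (Theorem~\ref{thm:relaxed} and
  Corollary~\ref{cor:relaxed}). Structural relaxation is therefore
  better in this measure, as Wimmer et al.\ expected for
  synchronization, but the gain is only logarithmic in $\rho/P$.
\end{itemize}

The lower bounds above hold for infinitely many $n$. We also give a
weaker, polynomial bound for every prescribed problem size
(Theorem~\ref{thm:every}), and a near-linear bound for searches that
stop at a goal task (Theorem~\ref{thm:goal}). The lower bounds do not
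cover algorithms that may execute a task repeatedly, such as that of
Pietracaprina et al.~\cite{PPSV15}.

\section{The model}

We use the tree model of Karp and Zhang~\cite{KZ93}, together with the
rule of~\cite{Wimmer13} that a task is handed out only once. All
logarithms are to base two.

A \emph{task tree} is a finite or infinite rooted tree in which each
task has at most two children. The root has depth $0$. Tasks have
distinct real \emph{keys}, and a smaller key means a higher
priority. The key of a child exceeds that of its parent, and below any
key there are only finitely many others. The task with the $i$-th
smallest key has \emph{rank} $i$. Let $U_n$ be the set of tasks of rank
at most $n$. It is a subtree containing the root, and we write $h_n$
for its height. For an integer $c\ge1$, a tree is \emph{$c$-shallow} if
$h_n\le(2\log n)^c$ for all $n$.

A sequential best-first execution that stops after $n$ tasks has
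executed exactly $U_n$. In branch-and-bound, $U_n$ consists of the
subproblems whose bound does not exceed the optimum. In Dijkstra's
algorithm on a tree, it consists of the nodes that are no farther away
than the target. In neither case is $n$ known in advance.

\subsection{Scheduler model}

There are $P$ processors, which we call \emph{places}. Initially the
root is \emph{ready} at one of them. In each \emph{step}, every place
may execute one ready task that it holds. After the step the children
of this task are ready at the same place. Between steps the scheduler
may move any number of ready tasks, at no cost in time. Each move of
one task is a \emph{migration}. No task is executed twice.

The scheduler is a centralized, randomized algorithm. It sees all tasks
created so far, with their keys, but learns the children of a task only
by executing it. Let $T_n$ be the number of steps until all of $U_n$
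has been executed, and $M_n$ the number of migrations until then. We
consider only schedulers for which every $T_n$ is almost surely
finite. A scheduler has \emph{speedup} $S$ on a class of trees if $\E
T_n\le(1+o(1))\,n/S$ as $n\to\infty$. This bound, like all bounds
stated for a class, must hold uniformly over the class. The
\emph{migration rate} on a tree is $\limsup_n \E M_n/n$.

A task is \emph{foreign} if it is executed at a different place than
its parent; these are the cross nodes of~\cite{WK91}. Every foreign
task has been migrated, and our lower bounds count only foreign
tasks. They are therefore meaningful for shared-memory data structures
as well, where they count the tasks pushed by one place and popped by
another.

\subsection{$\rho$-relaxation}

A ready task is \emph{ignored} in a step if it is not executed in that
step although a task with a larger key is. We use the two guarantees
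of~\cite{Wimmer13,klsm}, which build on work of Afek et
al.~\cite{AKY10}.

A scheduler is \emph{structurally $\rho$-relaxed} if it ignores at most
$\rho$ tasks in each step. It is \emph{temporally $k$-relaxed} if it
ignores a task only while that task is one of the last $k$ created at
its place of origin. This is the guarantee of the hybrid $k$-priority
data structure of~\cite{Wimmer13}. It is implied by the guarantee of
the centralized one, and it implies structural $Pk$-relaxation.
Schedulers are not assumed to have either property unless we say so.

\section{Schedulers}

We first outline our two schedulers. Both work in rounds, and each
round executes a batch of best tasks, as in~\cite{Sanders98}. Some
tasks are \emph{marked}. A marked task is given a random \emph{home}
place, and any other task inherits the home of its parent. The marks
cut the tree into \emph{clusters} with independent homes. If clusters
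are small compared to a batch, then almost every task can be executed
at home. The problem is to keep clusters small with few marks.

\subsection{Batch scheduler}

The batch scheduler marks every $\ell$-th level of the tree, starting
at a random offset, as in the shifting technique~\cite{Baker94}. This
marks a $1/\ell$ fraction of the tasks, and clusters have fewer than
$2^\ell$ tasks. We can thus take $\ell$ logarithmic in the batch size
per place.

\subsection{Probing scheduler}

With $o(n/\log n)$ marks, the marked levels would be too far apart to
limit the size of a cluster. The probing scheduler instead predicts
which clusters are going to grow. It samples a few waiting tasks and
explores their subtrees ahead of time. Every task found in this way
pays for one mark on behalf of each of its earlier ancestors. A part of
a cluster that is about to grow much faster than the whole computation
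is thus broken up while it is still small.

We will show that the share of a cluster in the computation can then
increase only by a factor $2^{O((\log\log n)^2)}$. It remains to make
all shares tiny from time to time, by marking every waiting task. Such
a \emph{reset} is expensive, but is needed very rarely.

\section{Implementations}

\subsection{Rounds}

A task is \emph{processed} once it has been in the batch of a round. It
is \emph{pending} if it is not processed and is either the root or the
child of a processed task. A probe may execute a task before it is
processed, which does not affect the batches. Without probes, the
pending tasks between rounds are just the ready ones.

\subsubsection{The \texttt{round} operation}

\begin{algorithm}[t]
\begin{lstlisting}[mathescape=true,columns=flexible]
void round(int b) {
  batch = the P*b pending tasks with smallest keys (all, if fewer);
  foreach(Task v in batch) {
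    v.home = v.marked ? rand(0, P - 1) : v.parent.home;
    if(fewer than b tasks are assigned to v.home) assign v to v.home;
    else v.displaced = true;
  }
  foreach(displaced Task v in batch)
    assign v to a place with fewer than b assigned tasks;
  // At most b steps. Tasks already executed by a probe are skipped.
  move the tasks to their assigned places and execute them there;
}
\end{lstlisting}
\caption{Pseudocode for a round of width $b$.}
\label{lst:round}
\end{algorithm}

Listing~\ref{lst:round} shows a round of \emph{width} $b$. The root is
marked from the start, and marks are only ever put on pending tasks. A
task $v$ is \emph{attached} to a task $y$ if $v$ lies in the subtree of
$y$ and no task on the path from $y$ to $v$, except possibly $y$, is
marked. A cluster consists of a marked task and all tasks attached to
it. In both schedulers the sequence of batches is determined by the
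tree, and the marks are independent of the random homes.

Tasks are moved only in Listing~\ref{lst:round}. A task that has to be
moved is marked, or displaced, or has a parent that was displaced or
executed by a probe. Hence, at any time,
\begin{equation}\label{eq:moves}
  \#\text{migrations}\;\le\;\#\text{marked}+3\cdot\#\text{displaced}
  +2\cdot\#\text{executed by probes}.
\end{equation}

\subsubsection{Time and balance}

A round of width $b$ is \emph{$n$-full} if its batch consists of $Pb$
tasks of $U_n$. The first lemma is the standard argument for parallel
best-first search~\cite{KZ93,Sanders98}.

\begin{lemma}\label{lem:rounds}
The $n$-full rounds take at most $n/P$ steps in total. At most $h_n+1$
other rounds start before $U_n$ is completely processed.
\end{lemma}

\begin{proof}
An $n$-full round processes $Pb$ tasks of $U_n$ in at most $b$
steps. Any other round processes all pending tasks of $U_n$. It
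therefore completes $U_n$ or increases the least depth of a pending
task of $U_n$. This depth never decreases and is at most $h_n$.
\end{proof}

\begin{lemma}\label{lem:balance}
Condition on the marks. Suppose that, after $x$ tasks are set aside,
the batch of a round of width $b$ has at most $s$ tasks in any one
cluster. Then the expected number of displaced tasks in this round is
at most $x+P\sqrt{sb}$.
\end{lemma}

\begin{proof}
Let $s_i\le s$ be the number of remaining tasks in the $i$-th cluster,
and let $L_p$ be the number of remaining tasks with home $p$. Then $\E
L_p\le b$ and $\mathrm{Var}\,L_p\le\sum_i s_i^2/P\le sb$. Thus
$\E\max(L_p-b,0)\le\sqrt{sb}$. At most $x+\sum_p\max(L_p-b,0)$ tasks
are displaced.
\end{proof}

\subsection{Batch scheduler}

\subsubsection{Marking}

The batch scheduler is given widths $b_1\le b_2\le\cdots$ for its
rounds. Let $\ell_r$ be the largest power of two not exceeding
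$\max(1,\frac12\log b_r)$. The scheduler draws one sequence of
independent random bits. Let $\omega_r\in\{0,\dots,\ell_r-1\}$ be the
number formed by the first $\log\ell_r$ of them, least significant bit
first. A task in the batch of round $r$ is marked if its depth is
congruent to $\omega_r$ modulo $\ell_r$.

\subsubsection{Guarantees}

\begin{theorem}\label{thm:batch}
The following hold for every task tree and all $n$ and $P$, with
absolute constants and $H=h_n+1$.
\begin{enumerate}
\item[(a)] With constant width $b_r=b$, the batch scheduler is
  structurally $2Pb$-relaxed, and
  \[
    T_n\le \frac nP+bH,\qquad
    \E M_n=O\!\left(\frac{n+PbH}{\log(2b)}\right).
  \]
\item[(b)] With widths $b_r=r$,
  \[
    T_n\le \frac nP+H\sqrt{\frac{2n}P}+H^2,\qquad
    \E M_n=O\!\left(\frac{n}{\log(2+n/P)}+PH^2\right).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
For $r'\le r$, the number $\ell_{r'}$ divides $\ell_r$, and
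$\omega_r\equiv\omega_{r'}\pmod{\ell_{r'}}$. So every task processed up
to round $r$ whose depth is congruent to $\omega_r$ modulo $\ell_r$ is
marked. The part of a cluster processed up to round $r$ therefore spans
at most $\ell_r$ levels, and has at most $2^{\ell_r}-1\le\sqrt{b_r}$
tasks. By Lemma~\ref{lem:balance}, round $r$ displaces at most
$Pb_r^{3/4}$ tasks in expectation. Each task of its batch other than
the root is marked with probability $1/\ell_r$. Round $r$ thus
contributes $O(Pb_r/\log(2b_r))$ in expectation to the right side
of~\eqref{eq:moves}.

In case (a), Lemma~\ref{lem:rounds} shows that $n/(Pb)+H$ rounds
suffice, and gives both bounds. An ignored task is an unexecuted member
of the current batch or a child of an executed member. There are at
most $2Pb$ such tasks.

In case (b), at most $\sqrt{2n/P}$ rounds are $n$-full, so $U_n$ is
complete after $R\le H+\sqrt{2n/P}$ rounds. Hence $T_n\le n/P+HR$ and
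$\E M_n=O(PR^2/\log(2R))$, which gives the stated bounds.
\end{proof}

\begin{remark}
The only global decisions in a round are the selection of the batch and
the assignment of displaced tasks. Selection and redistribution
routines with polylogarithmic latency are given in~\cite{HSM15}.
\end{remark}

\subsection{Probing scheduler}

Fix $P$, $c$ and a function $f:\{1,2,\dots\}\to(0,1]$ such that, for
all sufficiently large $D$,
\begin{equation}\label{eq:f}
  f(D)\ge \frac1{D^2},\qquad f(D+1)\ge\frac23 f(D),\qquad
  \sum_{\log^3 D\,\le\, d\,<\,D} f(d)\ge1 .
\end{equation}
In this subsection the tree is $c$-shallow, and constants may depend on
$P$, $c$ and $f$.

\subsubsection{Epochs}

\begin{algorithm}[t]
\begin{lstlisting}[mathescape=true,columns=flexible]
void epoch(int e) {
  while($U_{2^e}$ is not completely processed) {
    // For all probes below, attachment is as it is at this point
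    for(int d = e; d <= 2*e; ++d)
      for(int i = 0; i < 5*e; ++i)
        probe(e, d);
    round($b_e$);
  }
  mark the pending children of the premature tasks of this epoch;
  if($\lfloor\xi+F(e)\rfloor > \lfloor\xi+F(e-1)\rfloor$)
    mark all pending tasks;  // reset
}

void probe(int e, int d) {
  sample each pending task independently with probability $2^{e-d}/\Lambda_e$;
  Z = the $\lfloor 4\cdot 2^e/\Lambda_e\rfloor$ best tasks in the sampled subtrees (all, if fewer);
  foreach(processed Task y) {
    int z = number of descendants of y in Z;
    mark the z best pending tasks attached to y (all, if fewer);
}}
\end{lstlisting}
\caption{Pseudocode for the probing scheduler. The best tasks are those
  with the smallest keys.}
\label{lst:probing}
\end{algorithm}

The scheduler runs epochs $e=1,2,\dots$ as shown in
Listing~\ref{lst:probing}. Its parameters are
\[
  b_e=\left\lceil\frac{2^e}{P\,e^{c+2}}\right\rceil,\qquad
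  \Lambda_e=e^{2c+9},\qquad F(e)=\sum_{d=1}^e f(d),
\]
and a single number $\xi$ drawn uniformly from $[0,1)$. A reset occurs
at the end of epoch $e$ with probability $f(e)$. The scheduler can
recognize the end of the epoch: either no task is pending, or at least
$2^e$ processed tasks have smaller keys than every pending task. At
that point it knows $U_{2^e}$.

A task processed in epoch $e$ is \emph{regular} if it belongs to
$U_{2^e}$, and \emph{premature} otherwise. By Lemma~\ref{lem:rounds}
with $n=2^e$, epoch $e$ has at most $e^{c+2}$ rounds that are
$2^e$-full and at most $(2e)^c+1$ others. Hence
\begin{equation}\label{eq:epoch}
  \text{epoch $e$ has $O(e^{c+2})$ rounds and $O(2^e/e^2)$ premature
    tasks.}
\end{equation}
At most $(1+o(1))2^e$ tasks are processed by the end of epoch $e$. In
particular, every sufficiently late epoch has at least one round,
unless the tree is already exhausted.

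\subsubsection{The \texttt{probe} operation}

A probe finds $Z$ by a best-first search that starts from the sampled
tasks. Tasks of $Z$ that have not yet been executed are executed where
they are, one per step.

By~\eqref{eq:epoch}, the sets $Z$ of epoch $e$ have total size
$O(2^e/e^{c+5})$. The processed ancestors of a task were processed in
distinct rounds, so there are $O(e^{c+3})$ of them. Consequently,
\begin{equation}\label{eq:probes}
  \text{the probes of epoch $e$ take $O(2^e/e^2)$ steps and place
    $O(2^e/e^2)$ marks.}
\end{equation}

\subsubsection{Guarantees}

\begin{theorem}\label{thm:probing}
Let $P$ and $c$ be fixed, and let $f$ satisfy~\eqref{eq:f}. On every
$c$-shallow tree and for all $n\ge2$, the probing scheduler satisfies
\[
  T_n\le\frac nP+O\!\left(\frac n{\log^2 n}\right),\qquad
  \E M_n=O\bigl(n\,f(\lceil\log n\rceil)\bigr).
\]
\end{theorem}

\subsubsection{Proofs and lemmata}

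A sample detects future work only if that work is spread over many
pending tasks. The next lemma expresses this by capping the
contribution of each task at $G$. Let $w_d(x)$ be the number of tasks
of $U_{2^d}$ in the subtree of $x$.

\begin{lemma}\label{lem:probe}
Let $a\ge1$. With probability $1-O(2^{-a})$, the following holds for
every round of every epoch $e\ge a$, every $d$ with $e\le d\le2e$,
every task $y$ processed before that round, and every integer
$G\ge1$. Let $Y$ be the set of pending tasks of $U_{2^d}$ that are
attached to $y$ before the probes of the round. If
\begin{equation}\label{eq:spread}
  W:=\sum_{x\in Y}\min(G,w_d(x))\;\ge\;16\,\Lambda_e2^{d-e}\max(|Y|,G),
\end{equation}
then these probes mark all of $Y$.
\end{lemma}

\begin{proof}
Condition on everything that precedes the probes of the round, and fix
$d$, $y$ and $G$ satisfying~\eqref{eq:spread}. Consider one call of
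\texttt{probe(e,d)}, with sampling rate $q=2^{e-d}/\Lambda_e$.

Let $X$ be the sum of $\min(G,w_d(x))$ over the sampled $x\in Y$. It
has mean $qW$ and variance at most $qGW$. By Chebyshev's inequality,
$\Pr[X<qW/2]\le4G/(qW)\le1/4$.

The subtrees of pending tasks are disjoint, so the expected number of
tasks of $U_{2^d}$ in all sampled subtrees is at most
$q2^d=2^e/\Lambda_e$. By Markov's inequality, with probability at least
$3/4$ their number is at most $\lfloor4\cdot2^e/\Lambda_e\rfloor$. In
that case $Z$ contains all of them.

So with probability at least $1/2$, the task $y$ has at least
$qW/2\ge|Y|$ descendants in $Z$. The set $Y$ consists of the $|Y|$ best
pending tasks attached to $y$, and is then marked completely. All $5e$
calls fail with probability at most $2^{-5e}$.

Since $W\le2^d$, only values $G\le2^{2e}$ can
satisfy~\eqref{eq:spread}. In epoch $e$ there are $O(e^{c+3})$ choices
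of the round and of $d$, and $O(2^e)$ choices of $y$. A failure in
epoch $e$ thus has probability $O(2^{-e})$. Summing over $e\ge a$
proves the lemma.
\end{proof}

Work that is concentrated below a few pending tasks escapes the
probes. However, those few tasks must then grow quickly themselves, in
the time that remains. This suggests an induction in which the time
interval is halved.

\begin{lemma}\label{lem:growth}
Let $a$ be sufficiently large, let $D\ge a$, and suppose that the event
of Lemma~\ref{lem:probe} holds. If $y$ is processed in an epoch $a'$
with $a\le a'\le D$, then at most $2^{D-a'+O(\log^2D)}$ regular tasks
attached to $y$ are processed by the end of epoch $D$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_D$. Whether a processed task is attached to $y$
never changes, because only pending tasks receive marks.

\par{\sc Splitting at a round.} Consider a round of an epoch $e\ge a$,
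a task $y$ processed before it, and $d$ with $e\le d\le\min(2e,D)$. Let
$Y$ be as in Lemma~\ref{lem:probe}. Let $Q\subseteq U_{2^d}$ be a set
of tasks that are processed in this round or later, and are attached to
$y$ when processed. Suppose that $|Y|\le2G$ for an integer $G\ge1$, and
that the subtree of each pending task contains at most $G$ tasks of
$Q$. We claim that
\begin{equation}\label{eq:split}
  |Q|\le32\,\Lambda\,2^{d-e}G .
\end{equation}
Indeed, each task of $Q$ lies in the subtree of a pending task, which
belongs to $Y$ and is never marked. Hence $|Q|\le W$. If $Q$ is not
empty, then $Y$ is not marked completely, so~\eqref{eq:spread} is
false. This gives~\eqref{eq:split}.

\par{\sc Within an epoch.} Let $a\le e\le D$. We prove the following by
induction on $i$. If $y$ is processed in round $r$ of epoch $e$, then
at most $(33\Lambda)^i$ regular tasks attached to $y$ are processed in
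those of the rounds $r,\dots,r+2^i-1$ that belong to epoch $e$.

For $i=0$ only $y$ itself can be counted. For the step from $i$ to
$i+1$, let $G=(33\Lambda)^i$. The first $2^i$ rounds contribute at most
$G$ tasks. If round $r+2^i$ belongs to epoch $e$, we split there, with
$d=e$. The parent of a task of $Y$ lies in $U_{2^e}$, is attached to
$y$, and was processed in one of the first $2^i$ rounds. So
$|Y|\le2G$. Let $Q$ be the contribution of the second $2^i$ rounds. The
tasks of $Q$ in the subtree of a pending task $x$ are attached to $x$,
and by the induction hypothesis for $x$ there are at most $G$ of
them. By~\eqref{eq:split}, the total is at most $G+32\Lambda
G\le33\Lambda G$.

By~\eqref{eq:epoch}, some $i=O(\log D)$ covers a whole epoch, for all
$e\le D$. Let $\Gamma=(33\Lambda)^i=2^{O(\log^2D)}$ for this $i$.

\par{\sc Across epochs.} We prove the following by a second induction
on $i$. If $y$ is processed in epoch $a'$, where $a\le a'\le d\le D$
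and $d-a'<2^i$, then at most $(17\Lambda)^i\,\Gamma\,2^{d-a'}$ regular
tasks attached to $y$ are processed by the end of epoch $d$.

The case $d=a'$, which includes $i=0$, has just been proved. For the
step, let $0<d-a'<2^{i+1}$ and $e=a'+\lceil(d-a'+1)/2\rceil$. Then
\[
  0\le d-e\le e-1-a'<2^i ,
\]
and in particular $d\le2e$. Let
$G=(17\Lambda)^i\,\Gamma\,2^{e-1-a'}$. By the induction hypothesis,
epochs $a',\dots,e-1$ contribute at most $G$ tasks. Unless the tree is
then exhausted, we split at the first round of epoch $e$.

The parent of a task of $Y$ is regular, since otherwise that task would
have been marked at the end of its parent's epoch. The parent is also
attached to $y$. So $|Y|\le2G$. Let $Q$ be the contribution of epochs
$e,\dots,d$. A pending task with a task of $Q$ in its subtree is
processed in an epoch $e'$ with $e\le e'\le d$. As $d-e'\le e-1-a'$,
the induction hypothesis shows that its subtree contains at most $G$
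tasks of $Q$. By~\eqref{eq:split}, the total is at most
\[
  G+32\,\Lambda\,2^{d-e}G
  =(17\Lambda)^i\,\Gamma\bigl(2^{e-1-a'}+16\,\Lambda\,2^{d-a'}\bigr)
  \le(17\Lambda)^{i+1}\,\Gamma\,2^{d-a'} .
\]
Taking $d=D$ and $i=\lceil\log D\rceil$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:probing})]
We first bound the number of displaced tasks in a sufficiently late
epoch $D$. Let $a=\lceil\log^3D\rceil$. By~\eqref{eq:f}, whatever the
value of $\xi$, a reset occurs at the end of one of the epochs
$a,\dots,D-1$. Every task processed in epoch $D$ lies in the subtree of
a task marked by that reset. So the root of its cluster is processed
after epoch $a$.

Suppose that the event of Lemma~\ref{lem:probe} holds. This event is
independent of the homes. By Lemma~\ref{lem:growth}, each cluster has
at most $s=2^{D-\log^3D+O(\log^2D)}$ regular tasks in epoch $D$. We
apply Lemma~\ref{lem:balance} to each round, setting aside the
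premature tasks. If the event fails, we count all $O(2^D)$ tasks of the
epoch as displaced. By~\eqref{eq:epoch}, the expected number of
displaced tasks in epoch $D$ is
\[
  O(2^D/D^2)+O\bigl(D^{c+2}\sqrt{s\,2^D}\bigr)+O(2^{D-a})=O(2^D/D^2).
\]

The reset rule places $O(f(D)2^D)$ marks in expectation at the end of
epoch $D$. By~\eqref{eq:epoch} and~\eqref{eq:probes}, the other marks
and the tasks executed by probes in this epoch number $O(2^D/D^2)$.

Now let $D=\lceil\log n\rceil$. The set $U_n$ is processed by the end
of epoch $D$. By~\eqref{eq:moves} and the first two conditions
in~\eqref{eq:f},
\[
  \E M_n=O\Bigl(\sum_{d\le D}\bigl(f(d)+d^{-2}\bigr)2^d\Bigr)
  =O\bigl(f(D)2^D\bigr).
\]
By Lemma~\ref{lem:rounds}, the rounds needed for $U_n$ take at most
$n/P+(h_n+1)\max_{d\le D}b_d=n/P+O(2^D/D^2)$ steps. The probes add
$O(2^D/D^2)$ steps by~\eqref{eq:probes}.
\end{proof}

\section{Lower bounds}

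All hard instances are subtrees of one tree. Let $B$ be the infinite
complete binary tree whose root has key $1$, and in which the children
of the task with key $v$ have keys $2v$ and $2v+1$. Its priority order
is the breadth-first order.

\subsection{Arbitrary schedulers}

\subsubsection{The threshold}

The theorems of this subsection are proved in
Section~\ref{sec:lower-proofs}. They hold for any number of places.

\begin{theorem}\label{thm:lower}
Suppose that a scheduler satisfies $\E M_n\le m(n)$ for all $n$ on all
$1$-shallow trees, where
\[
  \sum_{d\ge1}\frac{m(2^d)}{2^d}<\infty .
\]
Then for every $\epsilon>0$ there is a $1$-shallow tree on which
$\limsup_n\E T_n/n\ge1-\epsilon$.
\end{theorem}

Let $L_1=\log n$ and $L_{i+1}=\log L_i$.

\begin{corollary}\label{cor:threshold}
Fix integers $P\ge2$ and $c,j\ge1$, and a real $\alpha>0$. Consider the
schedulers that satisfy
\[
  \E M_n=O\!\left(\frac{n}{L_1\cdots L_{j-1}\,L_j^{\alpha}}\right)
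\]
on $c$-shallow trees. Their best speedup on these trees is $P$ if
$\alpha\le1$, and $1$ if $\alpha>1$.
\end{corollary}

\begin{proof}
For $\alpha>1$ the series in Theorem~\ref{thm:lower} converges, and a
single place achieves speedup $1$. For $\alpha\le1$, let $f(d)$ be the
value of $1/(L_1\cdots L_j)$ at $n=2^d$ for large $d$, and $f(d)=1$
otherwise. The sum in~\eqref{eq:f} then has the order of the $j$-fold
iterated logarithm of $D$. So~\eqref{eq:f} holds, and
Theorem~\ref{thm:probing} applies.
\end{proof}

\subsubsection{Weakening the assumptions}

A search may recognize a solution when it executes it, and may change
its strategy from then on. A near-linear bound survives even if nothing
after that moment is counted. For a task $v$, let $T(v)$ and $M(v)$ be
the numbers of steps and of migrations until $v$ is executed.

\begin{theorem}\label{thm:goal}
Suppose that a scheduler satisfies $\E M(v)\le m(\mathrm{rank}(v))$ for
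every task $v$ of every $1$-shallow tree, where $m$ is nondecreasing
and $\sum_d\sqrt{m(2^d)/2^d}<\infty$. Then for every $\epsilon>0$ there
is a $1$-shallow tree with infinitely many tasks $v$ such that $\E
T(v)\ge(\frac14-\epsilon)\,\mathrm{rank}(v)$.
\end{theorem}

Thus $O(n/\log^{2+\delta}n)$ migrations, for any $\delta>0$, limit the
worst-case speedup in reaching a goal of rank $n$ to $4$, however many
places there are.

One might also allow the scheduler to know a bound $N$ on the problem
size, and to spend its whole migration budget at any time. The budget
must then still be polynomial, for every $N$, provided that smaller
problems are not slowed down too much.

\begin{theorem}\label{thm:every}
Let $A,M\ge1$. Suppose that a scheduler, which may depend on $N$,
satisfies $\E T_N\le N/2$, $\E M_N\le M$, and $\E T_n\le An$ for all
$n\le N$, on every $1$-shallow tree. Then
$M=\Omega\bigl((N/(AP))^{1/3}\bigr)$, with an absolute constant.
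\end{theorem}

\subsubsection{Proofs and lemmata}
\label{sec:lower-proofs}

For a task $z$ of depth $a$ and for $D\ge2a$, let $B(z,D)$ be obtained
from $B$ by deleting all tasks of depth greater than $D$ that are not
descendants of $z$. A task of depth $d$ in this tree has rank at least
$2^d$ if $d\le D$, and at least $2^{d-a}\ge2^{d/2}$ otherwise. So
$B(z,D)$ is $1$-shallow.

If the fractions of foreign tasks on the levels are summable, then some
subtree stays almost entirely at one place. We let only this subtree
survive. The scheduler can discover the survivor by exploring
depth-first, so we make the discovery come too late to be of use.

\begin{lemma}\label{lem:mono}
Suppose that on $B$ and on every $B(z,D)$, the expected number of
foreign tasks of depth $j$ is at most $\mu_j2^j$, where
$\sum_j\mu_j<\infty$. Then for every $\epsilon>0$ there is a tree
$B(z,D)$ with the following property. On every level below $z$, the
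expected fraction of the descendants of $z$ that are executed at the
same place as $z$ is at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Choose first $a$ and then $a'>a$ such that
\[
  \sum_{j>a}\mu_j\le\frac\epsilon3,\qquad
  2^a\sum_{j>a'}\mu_j\le\frac\epsilon3 .
\]
Then choose $D\ge2a'$ such that on $B$, with probability at least
$1-\epsilon/3$, all tasks of depth at most $a'$ are executed within $D$
steps.

Take a uniformly random downward path from the root, independent of the
scheduler. In the run on $B$, it contains a foreign task with depth in
$(a,a']$ with probability at most $\epsilon/3$. By averaging, there is
a task $z$ of depth $a$ for which the same bound holds for a uniformly
random downward path $\pi$ from $z$.

Run the scheduler on $B$ and on $B(z,D)$ with the same random
choices. No task of depth $D$ can be executed before step $D+1$, so the
two runs agree during the first $D$ steps. Hence, on $B(z,D)$, the path
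$\pi$ contains a foreign task with depth in $(a,a']$ with probability
at most $2\epsilon/3$.

For $j>a'$, the task of $\pi$ at depth $j$ is uniform among $2^{j-a}$
tasks. On $B(z,D)$ it is therefore foreign with probability at most
$2^a\mu_j$. These probabilities sum to at most $\epsilon/3$. So with
probability at least $1-\epsilon$, all of $\pi$ is executed at the same
place as $z$.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:lower})]
In the trees of Lemma~\ref{lem:mono}, all tasks of depth $j$ belong to
$U_{2^{j+1}}$. So the lemma applies with $\mu_j=m(2^{j+1})/2^j$. In the
resulting tree $B(z,D)$, let $n$ be the number of tasks of depth at
most $d$. Fewer than $2^{D+1}$ of them lie outside the subtree of
$z$. A place executes at most one task per step, so $\E
T_n\ge(1-\epsilon)(n-2^{D+1})$. Now let $d\to\infty$.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:goal})]
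Consider a tree of Lemma~\ref{lem:mono}, and let $x$ be the number of
foreign tasks of depth $j$. The $i$-th of them to be executed has
$M(v)\ge i$. So the sum of $M(v)$ over level $j$ is at least
$x^2/2$. This level has at most $2^j$ tasks, all of rank less than
$2^{j+1}$. Therefore $(\E x)^2\le\E x^2\le2^{j+1}m(2^{j+1})$, and
Lemma~\ref{lem:mono} applies with $\mu_j=2\sqrt{m(2^{j+1})/2^{j+1}}$.

Assume $\epsilon<1$. In the resulting tree, a level $d>D$ has
$w=2^{d-a}$ tasks, where $a$ is the depth of $z$. Let $y$ of them be
executed at the same place as $z$, so that $\E y\ge(1-\epsilon)w$.
These tasks are executed in distinct steps, so the sum of $T(v)$ over
the level is at least $y^2/2$. Some task $v$ of the level therefore has
$\E T(v)\ge(1-\epsilon)^2w/2$. Its rank is at most $2w+2^{D+1}$, and
the claim follows for all large $d$.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:every})]
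Choose powers of two $w=2^a$ and $K=2^\kappa$ with $64M\le w<128M$ and
$512APw\le K<1024APw$. We derive a contradiction from $N\ge32w^2K$,
which shows that $N=O(APM^3)$.

Let $B_0$ consist of the tasks of $B$ of depth at most
$d_0=2a+\kappa$. It has fewer than $2w^2K\le N/16$ tasks. Choose a task
$z$ of depth $a$ uniformly at random, and call its $w$ descendants of
depth $2a$ \emph{anchors}. Below each anchor, choose one of the $K$
leaves of $B_0$ uniformly at random, and restore its infinite subtree
from $B$. Let $B_1$ be the resulting random tree. A task of depth
$d>d_0$ in $B_1$ has rank at least $\max(2^{d_0},2^{d-d_0})$, so $B_1$
is $1$-shallow.

Consider the run on $B_0$, which is independent of these choices. We
bound the probabilities of three events.
\begin{itemize}
\item Some task of depth at most $2a$ is not executed within
  $\tau=32Aw^2$ steps. There are fewer than $2w^2$ such tasks, so by
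  Markov's inequality this has probability at most $1/16$.
\item A chosen leaf is executed within $\tau$ steps. Each leaf is
  chosen with probability $1/(wK)$, so this has probability at most
  $P\tau/(wK)\le1/16$.
\item Some proper descendant of $z$ is foreign. This has probability at
  most $M/w\le1/64$.
\end{itemize}
With the same random choices of the scheduler, the runs on $B_0$ and
$B_1$ agree until a chosen leaf is executed. So with probability at
least $55/64$, the run on $B_1$ executes all anchors at the same place.

In $B_1$, the set $U_N$ has at least $15N/16$ tasks in the $w$ restored
subtrees. It fills them level by level, so it has at most
$2N/w+1\le3N/w$ tasks in each. If no task of $U_N$ strictly below an
anchor is foreign, then all these tasks are executed at the same place
as the anchor. This fails for at most $M_N$ anchors. Averaging also
over $B_1$, we obtain
\[
  \E T_N\ge\frac{55}{64}\cdot\frac{15N}{16}-\frac{3N}{w}\,M>\frac N2 ,
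\]
which is a contradiction.
\end{proof}

\subsection{$\rho$-relaxed schedulers}

An ordering guarantee increases the cost further. Here the tree $B$
itself is hard, even for a scheduler that knows it in advance.

\begin{theorem}\label{thm:relaxed}
Consider a scheduler with speedup $S\ge2$ on $B$.
\begin{enumerate}
\item[(a)] If it is structurally $\rho$-relaxed, then its migration
  rate on $B$ is at least $1/(32\ell)$, where $\ell$ is the least
  integer with $\ell\ge4$ and $2^\ell\ge64\rho/S$.
\item[(b)] If it is temporally $k$-relaxed, for any $k$, then its
  migration rate on $B$ is at least $1/128$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (b) let $\ell=4$ and $\rho=Pk$. In both cases at most $\rho$
tasks are ignored per step. Suppose that the migration rate is less
than $1/(32\ell)$. For all large $j$, the expected number of foreign
tasks of depth $j$ is then at most $\E M_{2^{j+1}}\le2^j/(16\ell)$.

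The \emph{block} of a task $y$ is the set of its $2^\ell$ descendants
exactly $\ell$ levels below it. The blocks partition the tasks of depth
at least $\ell$ into intervals of keys. A task in the block of $y$ is
\emph{local} if it is executed at the same place as $y$. If a task is
not local, then it or one of its $\ell-1$ nearest ancestors is
foreign. So for large $d$, the expected fraction of non-local tasks on
level $d$ is at most $1/16$.

Let $\sigma_d$ be the first step in which a task of depth $d$ is
executed. A block on level $d$ is \emph{good} if all its tasks are
ready at the start of step $\sigma_d$. In case (b) we also require that
none of them is, at that time, among the last $k$ tasks created at its
place of origin. In that case the tasks of a good block can never be
ignored from step $\sigma_d$ on.

We claim that the expected fraction of blocks on level $d$ that are not
good tends to zero. Every task of depth less than $d$ that is ready at
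the start of step $\sigma_d$ is executed or ignored in that step, so
there are at most $\rho+P$ such tasks. Every task of depth $d$ that is
not ready then descends from one of them. Fix $j$. Since $\sigma_d>d$,
the probability that all tasks of depth less than $j$ are executed
before step $\sigma_d$ tends to one as $d\to\infty$. In that event, the
blocks on level $d$ that are not good contain at most
$(\rho+P)\max(2^{d-j},2^\ell)$ tasks, plus at most $Pk\,2^\ell$ in case
(b). The upper limit of the expected fraction is thus at most
$(\rho+P)2^{-j}$. As $j$ is arbitrary, the claim follows.

Call a task \emph{early} if it is local, its block is good, and at
least $2^\ell/16$ tasks of its block remain unexecuted after the step
in which it is executed. The local tasks of a block are executed in
distinct steps. So at most $2^\ell/16$ local tasks of a good block fail
to be early. For $n=2^{d+1}-1$, the expected number of early tasks in
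$U_n$ is therefore at least $(7/8-o(1))\,n$.

Suppose that $t\ge1$ early tasks are executed in one step. They lie in
$t$ different blocks. In the $t-1$ of these blocks with the smaller
keys, the remaining tasks are ready and are ignored. In case (a) this
gives $t\le1+16\rho/2^\ell\le1+S/4$, and in case (b) it gives $t=1$. In
both cases $t\le3S/4$. Hence $\E T_n\ge(7/6-o(1))\,n/S$ for
$n=2^{d+1}-1$, which contradicts speedup $S$.
\end{proof}

\begin{corollary}\label{cor:relaxed}
Let $P\ge2$ and $c\ge1$, and consider schedulers with speedup $P$ on
$c$-shallow trees. Under structural $\rho$-relaxation with $\rho\ge2P$,
the optimal worst-case migration rate on these trees is
$\Theta(1/\log(\rho/P))$, with absolute constants. Under temporal
$k$-relaxation it lies between $1/128$ and $1$, for every $k$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:relaxed} with $S=P$. The
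structural upper bound is Theorem~\ref{thm:batch}(a) with
$b=\lfloor\rho/(2P)\rfloor$. With $b=1$ the batch scheduler ignores no
task, and $M_n\le n+P(h_n+1)$.
\end{proof}

\section{Conclusion}

When each task is executed once and the amount of useful work is
unknown, priorities raise the worst-case number of migrations needed
for parallel speedup from $O(Ph)$ to $n/(\log n)^{1+o(1)}$, already for
fixed $P$ and trees of logarithmic height. For trees of polylogarithmic
height we located the threshold on the scale of iterated logarithms,
and the best speedup jumps there from $1$ to $P$. Within an ordering
guarantee, a larger temporal relaxation never brings the migration rate
below a constant, and a larger structural relaxation reduces it
logarithmically.

These bounds concern the number of tasks that change place. A data
structure can still transfer many tasks with one synchronization
operation, as those of~\cite{Wimmer13,klsm} do, and particular
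applications may be much easier than the worst case. The probing
scheduler serves to locate the threshold; its advantage over the batch
scheduler is only asymptotic.

Two questions remain open. We do not know whether $o(n/\log n)$
migrations, plus a polynomial in $P$ and $h$, suffice for trees of
arbitrary height. We also do not know the best exponent in
Theorem~\ref{thm:every}.

\end{document}
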